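\documentclass[journal,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\MI}{\mathsf{I}}
\allowdisplaybreaks

\begin{document}

\title{The Communication--Performance Trade-off in Cooperative LQR with State Feedback and Private Input Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how much performance a given amount of communication buys in a cooperative Linear Quadratic Regulator (LQR) problem. Each agent measures the state and knows its own time-varying input matrix in advance, but not those of the others. The system is bounded and uniformly jointly stabilizable. First, it is proved that stability requires no messages: the plant can be made exponentially input-to-state stable however fast the input matrices vary. Second, under Gaussian disturbances, the least worst-case excess over the centralized cost attainable with $b$ bits is tied to the equation $H(\varepsilon)=\varepsilon^2+b$, where $H$ is the metric entropy of the sets of possible private sequences. For arbitrary sets inside tubes of a small fixed width, an excess of order $\varepsilon^2$ is attainable. Under a coupling condition it is also unavoidable, even with signaling through the plant. Both bounds hold up to constant factors in the cost and in $b$, and have versions with correction terms for wider sets. Third, for a constant state matrix and coupled agents whose nonzero input matrices drift by at most $\delta$ per step, the optimal excess per step with $r$ bits per step has order $\min\{\delta^{2/3},\delta^2/r^2\}$, for small $\delta$ and $r$ and long horizons.
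\end{abstract}

\section{Introduction}\label{sec1}
When several robots carry one object, each robot knows where and how it pushes, and this changes during the task. Such a task is modeled by a multi-input linear system in which every input matrix is time-varying and private to one agent. The optimal input of an agent depends on the matrices of all the others, so some information has to be shared. The basic question is how much.

Distributed designs answer this question with particular protocols. In \cite{talebi}, the centralized LQR gain is recovered by running average consensus to convergence at each step. Duan et al. \cite{duan}, whose work is the starting point of this paper, reduced the communication to one exchange per step and gave an upper bound on the cost. They named the trade-off between limited resources and performance as a central difficulty. Their coupled Riccati equations were studied further in \cite{qian}. For time-invariant plants, distributed and self-organizing controllers were developed in \cite{wang,kim,duan2}, and a distributed Riccati solver in \cite{malladi}. These schemes exchange real vectors or matrices continually. They do not show how much of this traffic is necessary.

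Limits of design under limited model information were derived in \cite{langbort,farokhi}. For constant parameters, adaptation removes the gap in average cost \cite{farokhi2}. In centralized learning over $M$ steps, an unknown constant input matrix gives regret $O(\log^2M)$ if the optimal gain is nondegenerate, and can force regret of order $\sqrt M$ otherwise \cite{cassel}. If both system matrices are unknown and drift by $\delta$ per step, the bound of \cite{luo} is of order $\delta^{2/5}$ per step, up to logarithms and given stabilizing gains. A rate-limited link from a learning plant to one controller is treated in \cite{han}.

The cooperative problem differs from centralized learning because every unknown matrix is known to some agent, who can announce it by moving the state. Signaling through a plant is an old idea \cite{wits,koba,sahai}, and its cost has been analyzed in repeated games \cite{gossner}. Recently, Chen and G\"und\"uz \cite{chen1,chen2} studied it in Gaussian control systems, where a message or a target is conveyed through known input matrices. Here the input matrices are themselves the message, and they keep changing. Two difficulties result: 1) the agents must share a channel of unknown directions, which may be closed to any of them at any time; 2) a lower bound must cover every nonlinear way of signaling.

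To the best of our knowledge, matching bounds on the trade-off posed in \cite{duan} have not been given before. Assuming that each agent measures the state and knows its own matrices in advance, this paper makes three contributions.
\begin{enumerate}
\item Under boundedness and joint stabilizability alone, the one exchange per step of \cite{duan} is reduced to none (Theorem \ref{thm1}). The state matrix may be singular, and disturbances and private measurement errors are tolerated.
\item Under Gaussian disturbances, the least excess cost with $b$ bits is bounded through the metric entropy of the private data (Theorems \ref{thm2} and \ref{thm3}). For coupled agents and arbitrary sets of sequences inside narrow tubes, the two bounds match up to constants (Corollary \ref{cor1}).
\item For a constant state matrix and coupled agents with nonzero constant or slowly drifting input matrices, explicit orders are found without the tube restriction (Theorem \ref{thm4}). Under drift $\delta$, rates below $\delta^{2/3}$ bits per step gain at most a constant factor over silence.
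\end{enumerate}

Section \ref{sec2} formulates the problem. Section \ref{sec3} presents the controllers and the theorems. Section \ref{sec4} works out three examples, and Section \ref{sec5} concludes. The theorems are proved in the appendices.

\textit{Notations}: $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ are the Euclidean, spectral and Frobenius norms. For a matrix sequence $S=(S_k)$, set $\|S\|_2^2=\sum_k\|S_k\|^2$ and $\|S\|_\infty=\max_k\|S_k\|$. The average of $f$ under a distribution $\pi$ is $\pi(f)$. Logarithms are natural, and $\MI(\cdot\,;\cdot)$ is mutual information. Unless stated otherwise, $c$ and $C$ are positive constants that may change from line to line. They depend only on the state dimension $n$, the number of agents $N$ and the bound $\kappa$ introduced below.

\section{Preliminaries and Problem Formulation}\label{sec2}

\subsection{Preliminaries}
For $n\times n$ matrices $A_k$, $Q_k>0$ and $S_k\ge0$, the Riccati recursion is written as
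\begin{align}\label{ric}
\Lambda_k=(P_{k+1}^{-1}+S_k)^{-1}A_k,\quad P_k=Q_k+A_k^T\Lambda_k .
\end{align}
The closed-loop matrix $F_k=A_k-S_k\Lambda_k$ satisfies
\begin{align}\label{F}
F_k=(I+S_kP_{k+1})^{-1}A_k,\quad \Lambda_k=P_{k+1}F_k .
\end{align}
Fix $\kappa\ge2$. A solution of (\ref{ric}) is called $\kappa$-bounded if $\|A_k\|,\|S_k\|\le\kappa$ and all $Q_k$ and $P_k$ lie between $\kappa^{-1}I$ and $\kappa I$. In that case $\|\Lambda_k\|\le\kappa^2$. Define $|x|_k^2=x^TP_kx$ and
\begin{align*}
\gamma=\sqrt{1-\kappa^{-2}},\quad \gamma_1=\frac{1+\gamma}{2},\quad \beta_0=\frac{1-\gamma}{2\kappa^2}.
\end{align*}

\begin{lemma}\label{lem1}
For a $\kappa$-bounded solution, $|F_kx|_{k+1}\le\gamma|x|_k$, and
\begin{align}\label{contr}
|(A_k-S_k\hat\Lambda)x|_{k+1}\le\gamma_1|x|_k\quad\text{if }\|\hat\Lambda-\Lambda_k\|\le\beta_0 .
\end{align}
For two $\kappa$-bounded solutions with the same $A_k$, $Q_k$ and terminal time $T$,
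\begin{align}\label{pert}
\|\Lambda_k-\Lambda'_k\|\le{}&C\sum_{t=k}^{T-1}\gamma^{2(t-k)}\|(S_t-S'_t)\Lambda'_t\|\notag\\
&+C\gamma^{2(T-k)}\|P_T-P'_T\| .
\end{align}
\end{lemma}

\begin{IEEEproof}
By (\ref{F}), $P_k=Q_k+F_k^TP_{k+1}F_k+\Lambda_k^TS_k\Lambda_k$. Since $Q_k\ge\kappa^{-2}P_k$, the first claim holds, and (\ref{contr}) follows from the triangle inequality. Let $\Delta$ denote an unprimed quantity minus the primed one. Subtracting the two versions of $\Lambda_k=P_{k+1}(A_k-S_k\Lambda_k)$ gives
\begin{align*}
(I+P_{k+1}S_k)\Delta\Lambda_k=\Delta P_{k+1}F'_k-P_{k+1}\Delta S_k\Lambda'_k .
\end{align*}
Multiplying by $F_k^T=A_k^T(I+P_{k+1}S_k)^{-1}$ gives
\begin{align}\label{dP}
\Delta P_k=F_k^T\Delta P_{k+1}F'_k-\Lambda_k^T\Delta S_k\Lambda'_k .
\end{align}
A product of $h$ consecutive closed-loop matrices has norm at most $\kappa\gamma^h$, and $\|(I+P_{k+1}S_k)^{-1}\|\le\kappa^2$. Iterating (\ref{dP}) therefore proves (\ref{pert}).
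\end{IEEEproof}

\subsection{Problem Statement}
The plant and the cost are those of \cite{duan}, with a disturbance added:
\begin{align*}
x_{k+1}&=A_kx_k+\sum_{i=1}^NB_{k,i}u_{k,i}+w_k,\\
J_M&=\sum_{k=0}^{M}x_k^TQ_kx_k+\sum_{k=0}^{M-1}\sum_{i=1}^Nu_{k,i}^TR_{k,i}u_{k,i},
\end{align*}
where $x_k\in\mathbb R^n$, $R_{k,i}>0$ and $M\ge2$. All agents know $(A_k,Q_k)_k$ and observe $x_k$ at step $k$. The sequence $(B_{k,i},R_{k,i})_k$ is known only to agent $i$. The others know only a set $\mathcal D_i$ that contains it. Define
\begin{align*}
S_{k,i}=B_{k,i}R_{k,i}^{-1}B_{k,i}^T,\quad S_k=\sum_{i=1}^NS_{k,i},
\end{align*}
and let $\cS_i$ be the set of sequences $(S_{k,i})_k$ arising from $\mathcal D_i$. For $S\in\cS=\cS_1+\cdots+\cS_N$, let $P_k$ and $\Lambda_k=\Lambda_k(S)$ solve (\ref{ric}) with $P_M=Q_M$.

\begin{assumption}\label{as1}[Boundedness]
For all $k$ and $S\in\cS$, $\|A_k\|\le\kappa$, $\|S_k\|\le\kappa$ and $\kappa^{-1}I\le Q_k\le\kappa I$.
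\end{assumption}

\begin{assumption}\label{as2}[Joint stabilizability]
For all $k$ and $S\in\cS$, $P_k\le\kappa I$.
\end{assumption}

\begin{remark}
Assumption \ref{as2} says only that a central controller has uniformly bounded cost. For bounded systems, it holds with $\kappa$ independent of $M$ under uniform joint controllability or stabilizability \cite{anderson}. No single agent needs to be able to stabilize the plant.
\end{remark}

The agents are linked by a strongly connected directed graph. In a \emph{$b$-bit strategy}, they may exchange bits at any step before applying their inputs, and at most $b$ bits cross the links in total. Bits and inputs are measurable functions of an agent's data and observations. Whether a bit is sent, and on which link, may depend on the observed states and earlier bits but not directly on private data. Thus silence is not a free message.

Except in Theorem \ref{thm1}, the vectors $x_0=w_{-1},w_0,w_1,\ldots$ are independent and standard Gaussian. The centralized optimal input is $u^*_{k,i}=-R_{k,i}^{-1}B_{k,i}^T\Lambda_kx_k$, with expected cost $J_M^*$. With stacked inputs and matrices, completion of squares \cite{bertsekas} gives
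\begin{align}\label{excess}
\E J_M-J_M^*&=\sum_{k=0}^{M-1}\xi_k,\\
\xi_k&=\E\big|(R_k+B_k^TP_{k+1}B_k)^{1/2}(u_k-u_k^*)\big|^2,\notag
\end{align}
where $u_k^*$ is evaluated at the actual state. The trade-off to be determined is
\begin{align*}
\cR(b)=\inf_{b\text{-bit strategies}}\ \sup_{\mathcal D_1\times\cdots\times\mathcal D_N}\big(\E J_M-J_M^*\big).
\end{align*}
Two questions are addressed.

\textbf{1)}: Is any communication needed for stability?

\textbf{2)}: How does $\cR(b)$ depend on $b$ and on the sets $\cS_i$?

\section{Main results}\label{sec3}

\subsection{Controller Design}
Two elementary actions are used. Agent $i$ \emph{applies the costate} $\lambda$ by choosing $u_{k,i}=-R_{k,i}^{-1}B_{k,i}^T\lambda$, which is the form of the controller in \cite{talebi}. If all agents apply the same $\lambda$, their total effect is $-S_k\lambda$. An agent with $S_{k,i}\neq0$ \emph{adds a pulse of size $s$} by adding $sR_{k,i}^{-1}B_{k,i}^Tq/\|S_{k,i}\|$ to its input, where $q$ is a unit leading eigenvector of $S_{k,i}$. The pulse moves the state by $sq$ and has energy $s^2/\|S_{k,i}\|$. The listeners do not know $q$, so only the size of a pulse is used to carry information.

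The first controller works on blocks of $W$ steps and has two further parameters $\ell$ and $\beta$. Agent $i$ is \emph{active} at step $k$ if $\|S_{k,i}\|\ge\beta$. Fix a finite $\beta$-net of the positive semidefinite matrices of norm at most $\kappa$. Rounding $S_{k,i}$ to this net throughout a block gives the \emph{description} of agent $i$. The possible descriptions are numbered $1,\ldots,K$.

Let $\hat S$ be the sum of the descriptions announced so far in the block. Let $\tilde\Lambda_k$ be computed from (\ref{ric}) with $\hat S$ in place of $S$, starting from $P_T=Q_T$, where $T$ is the smaller of $k+\ell$ and the end of the block. Let $C_1$, depending only on $\ell$ and $\kappa$, bound $\|S_k\tilde\Lambda_k\|$. The controller is given in Algorithm \ref{alg1}.

\begin{algorithm}[t]
\caption{Stabilization without messages: one block}\label{alg1}
\textbf{Initialization:} at the first step $k_0$, set $a=|x_{k_0}|$, $D=8W$ and $\hat S=0$. All agents are \emph{unknown}.

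\textbf{1) If step $k$ is the slot of agent $i$:}
\begin{itemize}
\item Agent $i$, whose description has number $p$, applies only a pulse of size $p\gamma_1^Wa/K$. All other inputs are zero.
\item All agents recover $p$ by rounding $K|x_{k+1}-A_kx_k|/(\gamma_1^Wa)$ and add the description to $\hat S$. Agent $i$ becomes \emph{known}.
\end{itemize}

\textbf{2) Otherwise:}
\begin{itemize}
\item All agents apply the costate $\tilde\Lambda_kx_k$ and set $\sigma_k=C_1|x_k|+\gamma_1^Wa$.
\item Each unknown active agent $i$ makes a \emph{request} by adding a pulse of size $mD^i\sigma_k$. Here $k+m$ is its next active step in the block that is not yet a slot, and $m=W$ if there is none.
\item From $|x_{k+1}-A_kx_k|/\sigma_k$, all agents recover the largest requesting index $i$, if any, and its $m$. That agent becomes \emph{booked}. If $m<W$, step $k+m$ becomes its slot.
\end{itemize}
\end{algorithm}

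Separating requests from slots is borrowed from reservation protocols in multiple access \cite{gallager}. It matters here because $K$ is exponential in $W$. A description sent loudly enough to be heard over the unknown control effect could undo the contraction of the whole block. A request is only polynomially loud in $W$, and it buys a quiet step in which a very small pulse suffices.

The second controller uses a finite set $\Theta\subset\cS$ of candidates known to all agents. It is given in Algorithm \ref{alg2}, where $\psi(z)=e^{-|z|^2/2}$ and $\eta>0$ is a small constant. It is an exponential weighting rule \cite{cbl}. Since the weights depend only on the states, all agents compute the same costate without any exchange.

\begin{algorithm}[t]
\caption{Learning a common costate}\label{alg2}
\textbf{Initialization:} $\pi_{-1}=\pi_0$ is uniform on $\Theta$.

\textbf{At step $k$:}
\begin{itemize}
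\item Apply the costate $\lambda_k=\hat\Lambda_kx_k$, where $\hat\Lambda_k=\sum_{\theta}\pi_{k-1}(\theta)\Lambda_k(\theta)$.
\item Observe $x_{k+1}$ and set
\[
\pi_{k+1}(\theta)\propto\pi_k(\theta)\,e^{\eta\psi(x_{k+1}-A_kx_k+\theta_k\lambda_k)}.
\]
\end{itemize}
\end{algorithm}

\subsection{Time-varying systems}
In the first theorem, agent $i$ may use an erroneous measurement $x_k+v_{k,i}$ in place of $x_k$. Set $d_k=|w_k|+\max_i|v_{k,i}|$.

\begin{theorem}\label{thm1}
There are parameters $\ell,\beta,W$ and a number $\alpha<1$, depending only on $n,N,\kappa$, with the following property. For every system satisfying Assumptions \ref{as1} and \ref{as2}, and for arbitrary $x_0$, $w_k$ and $v_{k,i}$, Algorithm \ref{alg1} sends no message and yields
\begin{align*}
|x_k|&\le C\alpha^k|x_0|+C\sum_{t<k}\alpha^{k-t}d_t,\\
J_M&\le C|x_0|^2+C\sum_{t<M}d_t^2 .
\end{align*}
\end{theorem}

Appendix \ref{appA} contains the proof.

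\begin{remark}
In the noise-free problem of \cite{duan}, the optimal cost is at least $|x_0|^2/\kappa$. Hence Algorithm \ref{alg1} is within a constant factor of it. Each agent needs its own matrices only $W$ steps ahead, and Section \ref{sec4} shows that some preview is necessary. The price of silence is a state measurement at every step, whereas the basic algorithm of \cite{duan} uses only $x_0$.
\end{remark}

To answer the second question, let $H(\varepsilon)$ be the logarithm of the least integer $p$ such that every $\cS_i$ is a union of at most $p$ sets of $\|\cdot\|_2$-diameter at most $\varepsilon$. Define
\begin{align}\label{Phi}
\Phi(b)=\inf\{\varepsilon^2:\ \varepsilon>0,\ H(\varepsilon)\le\varepsilon^2+b\}.
\end{align}
For $b=0$, this is the critical radius familiar from statistical estimation \cite{lecam,haussler,yang}.

Define $H_\infty$ in the same way as $H(\varepsilon)$, using sets of $\|\cdot\|_\infty$-diameter at most $\mu$, called \emph{tubes}. The constant $\mu\in(0,1]$ depends only on $n,N,\kappa$ and is fixed in Appendices \ref{appB} and \ref{appC}. Thus $H_\infty=0$ means that each $S_{k,i}$ stays within a fixed tolerance of a known nominal sequence. Neither the nominal sequence nor the deviation needs to vary slowly.

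\begin{assumption}\label{as3}[Nonvanishing inputs]
$\|S_{k,i}\|\ge\kappa^{-1}$ for all $k$, $i$ and all sequences in $\cS_i$.
\end{assumption}

\begin{theorem}\label{thm2}
Let Assumptions \ref{as1} and \ref{as2} hold. If $b\ge6N^2H_\infty$, then
\begin{align}\label{up1}
\cR(b)\le C\,\Phi(cb).
\end{align}
If Assumption \ref{as3} also holds, then for every $b\ge0$,
\begin{align}\label{up2}
\cR(b)\le C\big(\Phi(cb)+H_\infty+\log M\big).
\end{align}
\end{theorem}

The proof is in Appendix \ref{appB}.

A converse needs the data of one agent to matter to the others, since a problem that splits into independent subproblems has $\cR(0)=0$. For an agent $j$, let
\begin{align*}
G_k=(S_k-S_{k,j})\Lambda_k ,
\end{align*}
so that $-G_kx_k$ is the optimal total effect of the other agents.

\begin{assumption}\label{as4}[Coupling]
For every $j$, any two choices of the data that differ only for agent $j$ satisfy, for all $k$,
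\begin{align*}
\|S_k-S_k'\|^2\le\kappa\sum_{l=0}^{M-1}\gamma^{|l-k|}\|G_l-G'_l\|^2 .
\end{align*}
\end{assumption}

\begin{proposition}\label{prop1}
Let Assumptions \ref{as1} and \ref{as2} hold. If always $\|A_k^{-1}\|\le\kappa$ and $S_k-S_{k,j}\ge\kappa^{-1}I$, then Assumption \ref{as4} holds after $\kappa$ is enlarged by an amount depending only on $\kappa$.
\end{proposition}

\begin{IEEEproof}
One has $\|\Delta\Lambda_k\|\le\kappa\|\Delta G_k\|$, $\Delta P_k=A_k^T\Delta\Lambda_k$ and $\Delta P_M=0$. Moreover, $S_k=(\Lambda_kA_k^{-1})^{-1}-P_{k+1}^{-1}$, and both inverses have norm at most $2\kappa$. Hence $\|\Delta S_k\|\le C(\|\Delta G_k\|+\|\Delta G_{k+1}\|)$, with $\Delta G_M=0$.
\end{IEEEproof}

\begin{theorem}\label{thm3}
If Assumptions \ref{as1}, \ref{as2} and \ref{as4} hold, then for every $b\ge0$,
\begin{align*}
\cR(b)\ge c\,\Phi(Cb+H_\infty).
\end{align*}
This remains true if every bit is heard by all agents.
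\end{theorem}

The proof is in Appendix \ref{appC}. Together, the two theorems give the main conclusion.

\begin{corollary}\label{cor1}
If Assumptions \ref{as1}, \ref{as2} and \ref{as4} hold and $H_\infty=0$, then for every horizon and every $b\ge0$,
\begin{align*}
c\,\Phi(Cb)\le\cR(b)\le C\,\Phi(cb).
\end{align*}
\end{corollary}

\begin{remark}
In (\ref{Phi}), bits and excess cost are added. Under the conditions of Corollary \ref{cor1}, the private data must therefore be paid for in one of the two, at an exchange rate bounded above and below. Moreover, the strategies attaining (\ref{up1}) use no pulses. So in this case deliberate signaling can improve only the constants.
\end{remark}

\subsection{Time-invariant and slowly varying systems}
In this subsection, $A_k=A$, $Q_k=Q>0$ and $R_{k,i}=I$. The set $\mathcal D_i$ consists of all sequences with
\begin{align*}
B_{k,i}\in\mathcal B_i,\quad\|B_{k+1,i}-B_{k,i}\|\le\delta ,
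\end{align*}
where $\mathcal B_i$ is a compact convex set not containing $0$. The sets $\mathcal B_i$ need not be small, and $A$ may be singular or unstable. The next assumption replaces Assumptions \ref{as1}--\ref{as4}.

\begin{assumption}\label{as5}[Stationary coupling]
The pair $(A,[B_1,\ldots,B_N])$ is stabilizable for all $B_i\in\mathcal B_i$. For some $j$ and some fixed $B_i$, $i\ne j$, the stationary optimal gain of an agent other than $j$ is not constant in $B_j\in\mathcal B_j$.
\end{assumption}

\begin{theorem}\label{thm4}
If Assumption \ref{as5} holds, there are positive constants $c,C,M_0,\delta_0,r_0$, depending only on $A$, $Q$ and the sets $\mathcal B_i$, such that the following statements hold.

1) If $\delta=0$ and $M\ge M_0$, then
\begin{align*}
c\log M-b\le\cR(b)\le C\log M ,
\end{align*}
and $\cR(b)\le C$ once $b\ge C\log M$.

2) If $0<\delta\le\delta_0$, $0\le r\le r_0$ and $M\ge\delta^{-2}$, then
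\begin{align*}
\frac{c\,\delta^2}{(r+\delta^{2/3})^2}\le\frac{\cR(rM)}{M}\le\frac{C\,\delta^2}{(r+\delta^{2/3})^2}.
\end{align*}
\end{theorem}

The proof is in Appendix \ref{appD}.

\begin{remark}
Here $r$ is an average rate. The strategies constructed send all their bits before the first input, like the design stage of \cite{duan}. The upper bounds do not use the second sentence of Assumption \ref{as5}. In particular, silent agents with constant input matrices lose only $O(\log M)$ in total, without a given stabilizing gain or a nondegeneracy condition on the optimal gain.
\end{remark}

\section{Examples}\label{sec4}
Three examples are treated analytically.

\textbf{Part 1}: Theorem \ref{thm1} fails without preview. Take $n=1$, $N=2$, $A_k=4$, unit weights and no noise. Let $(B_{k,1},B_{k,2})$ range over $(1,0)$, $(0,1)$ and $(1,1)$, so that $P_k\le17$. Suppose that each agent knows its own matrix only up to the present step and that no messages are sent. Let $u_i$ be the input that agent $i$ would apply if $B_{k,i}=1$. The possible next states are $4x_k+u_1$, $4x_k+u_2$ and $4x_k+u_1+u_2$. The first plus the second minus the third equals $4x_k$, so one of them has modulus at least $4|x_k|/3$. Hence some sequence of input matrices makes the state diverge.

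\textbf{Part 2}: Theorem \ref{thm4} covers agents that cannot stabilize the plant alone. Take $n=N=2$, $A=2I$ and a nondiagonal $Q>0$. Let $B_i$ be the $i$th unit vector multiplied by a number in $[1,2]$. The stationary $\Lambda=(P-Q)/2$ is symmetric. If it were diagonal, then $P^{-1}=2\Lambda^{-1}-S$ and hence $Q$ would be diagonal. So $\Lambda_{21}\ne0$. Differentiating the stationary form of (\ref{dP}) gives $\partial P_{11}/\partial S_{22}\le-\Lambda_{21}^2<0$. Thus the gain of agent 1 depends on $B_2$, and Assumption \ref{as5} holds.

\textbf{Part 3}: Corollary \ref{cor1} covers arbitrarily fast variation. Take $n=1$, $N=2$, $A_k=2$, $Q_k=1$ and $\cS_i=[1,1+\mu]^M$, with $\kappa$ chosen for the larger set $[1,2]^M$. Proposition \ref{prop1} applies and $H_\infty=0$. A volume comparison and a grid give
\begin{align*}
M\log\frac{\mu}{5\zeta}\le H(\zeta\sqrt M)\le M\log\Big\lceil\frac\mu\zeta\Big\rceil .
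\end{align*}
Therefore $ce^{-Cr}\le\cR(rM)/M\le Ce^{-cr}$ for all $r\ge0$.

\section{Conclusion}\label{sec5}
For agents that measure the state and know their own input matrices in advance, boundedness and joint stabilizability suffice for stability without messages. Communication serves to approach the optimal cost. For coupled agents, its value has been determined up to constants for arbitrary sets inside narrow tubes and for slow drift over convex sets. The results concern what is attainable. The constants are large, their dependence on $n$ and $N$ has not been optimized, and Algorithm \ref{alg2} enumerates its candidates. Efficient implementations and agents with partial measurements remain open.

\appendices

\section{Proof of Theorem \ref{thm1}}\label{appA}
First, $\ell$ and $\beta$ are chosen. Suppose that the steps $k,\ldots,k+\ell-1$ lie in the block. If $\hat S=S$ on these steps, the matrices of the truncated recursion lie between $Q_t$ and $P_t$ by monotonicity. Then (\ref{pert}) gives $\|\tilde\Lambda_k-\Lambda_k\|\le C\gamma^{2\ell}$, which is at most $\beta_0/2$ for a suitable $\ell$. For this $\ell$, the gain $\tilde\Lambda_k$ is a uniformly bounded and uniformly Lipschitz function of positive semidefinite $\hat S$ with $\|\hat S\|_\infty\le N\kappa$. Hence $\beta$ can be fixed so that (\ref{contr}) applies to $\tilde\Lambda_k$ whenever $\|\hat S_t-S_t\|\le N\beta$ on these $\ell$ steps. Neither $\ell$, $\beta$ nor $C_1$ depends on $W$.

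\textbf{1) A noise-free block with $a>0$:} Slots are decoded exactly. At any other step, consider $|x_{k+1}-A_kx_k|/\sigma_k$. Without a request, it lies in $[0,1]$. If $i$ is the largest requesting index and its value is $m$, the ratio differs from $mD^i$ by at most
\begin{align*}
1+\sum_{j=1}^{i-1}WD^j\le2WD^{i-1}=D^i/4 .
\end{align*}
The interval $[0,1]$ and the intervals $[(m-\frac14)D^i,(m+\frac14)D^i]$, for $1\le m\le W$ and $1\le i\le N$, are at mutual distance at least $1$. So decoding to the nearest interval is correct.

Call a step \emph{special} if it is a slot or contains a request. Each step with a request books a new agent, so at most $2N$ steps are special. At any other step, every agent that is not yet known is inactive. Indeed, an unknown active agent would make a request, and a booked agent is active between its booking and its slot only at slots of other agents. The same holds up to the end of the block for a booked agent without a slot.

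Call $k$ \emph{good} if $k,\ldots,k+\ell-1$ lie in the block and none of them is special. On these steps the set of known agents is constant, so $\|\hat S_t-S_t\|\le N\beta$. All but $(2N+1)\ell$ steps are good.

Let $y_k=|x_k|_k+\gamma_1^{k-k_0}a$. At a good step, $y_{k+1}\le\gamma_1y_k$. At any step, $|x_{k+1}|\le\kappa|x_k|+2WD^N\sigma_k$, so $y_{k+1}\le C_2W^{N+1}\gamma_1y_k$ with $C_2\ge1$ independent of $W$. For a complete block, it follows that
\begin{align*}
y_{k_0+W}\le(C_2W^{N+1})^{(2N+1)\ell}\,\gamma_1^W(\sqrt\kappa+1)a .
\end{align*}
Thus, for any prescribed $\rho\in(0,1)$, a large $W$ gives $|x_{k_0+W}|\le\rho a$. Fix such a $W$. From now on, constants may depend on it.

\textbf{2) A block with noise:} Each agent keeps its own record of the decoded information. If a decoded value is undefined, out of range or inconsistent with that record, or if the agent is inactive in its own slot, it applies zero until the block ends. Let $a=|x_{k_0}|$ and let $d$ be the largest $d_k$ in the block. Whatever is decoded, all costates and pulses are bounded linearly in the measurements. Hence, up to the end of the block,
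\begin{align}\label{crude}
|x_k|\le C\Big(a+\max_{k_0\le t<k}d_t\Big).
\end{align}

Suppose that $d<\nu a$ for a small constant $\nu$. We show by induction that all agents decode as in the noise-free run from the same $x_{k_0}$, and that the two states differ by at most $Cd$. While the decisions agree, the effects of the inputs are Lipschitz in the measurements, which propagates the bound on the difference by one step. The ratios being decoded have numerators at most $Ca$ and denominators at least $\gamma_1^Wa/2$. They therefore change by at most $Cd/a$, which is below $1/2$ for small $\nu$. So the next decisions agree too.

If instead $d\ge\nu a$, then (\ref{crude}) is at most $Cd$. In both cases,
\begin{align}\label{block}
|x_{k_0+W}|\le\rho|x_{k_0}|+Cd .
\end{align}
Taking $\rho=1/2$ and combining (\ref{block}) with (\ref{crude}) proves the state bound with $\alpha=2^{-1/W}$. Pulses come only from active agents, so the input energy in a block is at most $C(a+d)^2$. Summing over the blocks gives the bound on $J_M$.

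\section{Proof of Theorem \ref{thm2}}\label{appB}

\begin{lemma}\label{lem2}
Under Assumptions \ref{as1} and \ref{as2}, there are $\eta,\mu_1,C$, depending only on $n$ and $\kappa$, with the following property. Suppose that $\|\theta-S\|_\infty\le\mu_1$ for all $\theta\in\Theta$ and $\|\theta^\circ-S\|_2\le\varepsilon$ for some $\theta^\circ\in\Theta$. Then (\ref{contr}) applies to every gain $\hat\Lambda_k$ of Algorithm \ref{alg2}. If $x_0=\bar x+w_{-1}$ with $\bar x$ fixed, then
\begin{align*}
\sum_k\xi_k\le C\big(\varepsilon^2+\log|\Theta|+|\bar x|^2\big).
\end{align*}
\end{lemma}

\begin{IEEEproof}
Set $c_n=2^{-n/2}/5$, and choose $\eta\le c_n/2$ with $e^{2\eta}\gamma_1<1$. By (\ref{pert}), $\|\hat\Lambda_k-\Lambda_k\|\le C\mu_1\le\beta_0$ for small $\mu_1$. Then (\ref{contr}) and the Cauchy--Schwarz inequality give
\begin{align}\label{state}
|x_k|^2\le C\gamma_1^k|\bar x|^2+C\sum_{h=0}^k\gamma_1^h|w_{k-1-h}|^2 .
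\end{align}
The weights $\pi_k$ are independent of $w_k,w_{k+1},\ldots$. Since $0\le\psi\le1$, they also satisfy
\begin{align}\label{slow}
e^{-\eta}\pi_k(\theta)\le\pi_{k+1}(\theta)\le e^{\eta}\pi_k(\theta).
\end{align}

\textbf{1) Prediction error:} Let $z_k(\theta)=(\theta_k-S_k)\lambda_k$ and $f_k=\psi(w_k)-\psi(w_k+z_k)$. Then $\pi_{k+1}\propto\pi_ke^{-\eta f_k}$ and $f_k^2\le\min\{1,|z_k|^2\}$. The conditional mean of $f_k$ given $x_0,\ldots,x_k$ is
\begin{align*}
2^{-n/2}\big(1-e^{-|z_k|^2/4}\big),
\end{align*}
which lies between $c_n\min\{1,|z_k|^2\}$ and $|z_k|^2$. The normalizing factors telescope, so
\begin{align*}
-\log|\Theta|-\eta\sum_kf_k(\theta^\circ)&\le\sum_k\log\pi_k(e^{-\eta f_k})\\
&\le\sum_k\pi_k(-\eta f_k+\eta^2f_k^2).
\end{align*}
Put $\Gamma=\varepsilon^2+\log|\Theta|+|\bar x|^2$. By (\ref{state}), $\sum_k\E|z_k(\theta^\circ)|^2\le C\Gamma$. Taking expectations therefore gives
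\begin{align*}
\sum_k\E\,\pi_k\big(\min\{1,|z_k|^2\}\big)\le C\Gamma .
\end{align*}
By (\ref{slow}), $\pi_k$ may be replaced here by $\pi_{k-1}$.

Given $x_0,\ldots,x_{k-1}$, both $\pi_{k-1}$ and $\hat\Lambda_k$ are fixed, and $x_k$ is Gaussian with covariance $I$. Its component along a leading right singular vector of the bounded matrix $(\theta_k-S_k)\hat\Lambda_k$ has modulus at least $1/2$ with probability at least $1/2$. Hence
\begin{align*}
Y:=\sum_k\E\,\pi_{k-1}\big(\|(\theta_k-S_k)\hat\Lambda_k\|^2\big)\le C\Gamma .
\end{align*}

\textbf{2) Gain error:} Let $g_k(\theta)=\|\Lambda_k(\theta)-\Lambda_k\|^2$ and $X=\sum_k\E\,\pi_{k-1}(g_k)$. By convexity, $\|\hat\Lambda_k-\Lambda_k\|^2\le\pi_{k-1}(g_k)$. Apply (\ref{pert}) with the true sequence as the primed one:
\begin{align*}
g_k(\theta)\le C\sum_{t\ge k}\gamma^{2(t-k)}\|(\theta_t-S_t)\Lambda_t\|^2 .
\end{align*}
Since $\pi_{k-1}\le e^{\eta(t-k)}\pi_{t-1}$ and $e^\eta\gamma^2<1$, one has
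\begin{align*}
X\le C\sum_t\E\,\pi_{t-1}\big(\|(\theta_t-S_t)\Lambda_t\|^2\big)\le2CY+2C\mu_1^2X .
\end{align*}
For small $\mu_1$, this gives $X\le C\Gamma$.

\textbf{3) Excess cost:} By (\ref{excess}), $\xi_k\le C\,\E[\pi_{k-1}(g_k)|x_k|^2]$. Using (\ref{slow}), independence and (\ref{slow}) again,
\begin{align*}
\E[\pi_{k-1}(g_k)|w_{k-1-h}|^2]&\le ne^{\eta h}\,\E\,\pi_{k-1-h}(g_k)\\
&\le ne^{2\eta h}\,\E\,\pi_{k-1}(g_k).
\end{align*}
With (\ref{state}) and $e^{2\eta}\gamma_1<1$, it follows that $\sum_k\xi_k\le C(X+|\bar x|^2)$.
\end{IEEEproof}

Require $\mu\le\mu_1/N$. Take any $\varepsilon$ with
\begin{align}\label{choice}
H(\varepsilon)\le\varepsilon^2+b/(12N^2).
\end{align}
For each $\cS_i$, fix a cover by at most $e^{H_\infty}$ tubes and a fine cover by at most $e^{H(\varepsilon)}$ sets. Given one tube for each agent, pick a point in every nonempty intersection of that tube with a fine set. Let $\Theta$ consist of the sums of one such point per agent. Then $\log|\Theta|\le NH(\varepsilon)$. If the tubes contain the true sequences, Lemma \ref{lem2} applies with $N\varepsilon$ in place of $\varepsilon$.

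\emph{Proof of (\ref{up1}).} An index with $e^H$ values needs at most $3H$ bits. Relaying one such index from each agent to all others along spanning trees needs at most $3N^2H$ bits. So the tubes can be announced with $b/2$ bits.

If $H(\varepsilon)\le b/(6N^2)$, the fine indices are announced as well. Then $\Theta$ can be reduced to one point, and the excess cost is at most $C\varepsilon^2$. Otherwise (\ref{choice}) gives $H(\varepsilon)\le2\varepsilon^2$, and Lemma \ref{lem2} again gives $C\varepsilon^2$. Taking the infimum over $\varepsilon$ proves (\ref{up1}).

\emph{Proof of (\ref{up2}).} Only $b<6N^2H_\infty$ remains, and then $H(\varepsilon)\le\varepsilon^2+H_\infty$. The tubes are now announced through the plant. By the Gilbert--Varshamov argument \cite{tsybakov}, $\{0,1\}^L$ contains at least $e^{L/8}$ words at mutual Hamming distance at least $L/4$. Take $L=\lceil8H_\infty+6\log M\rceil$ and assign a word to each tube.

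Phase I has $L$ cycles. A cycle is a block of Algorithm \ref{alg1} with $\rho=\kappa^{-N}/2$, followed by $N$ steps. In the $i$th of these steps, agent $i$ sends its next bit as a pulse of size $0$ or $\bar s$, and all other inputs are zero. Everyone, including the sender, compares $|x_{k+1}-A_kx_k|$ with $\bar s/2$ and finally takes the nearest assigned word.

A word is decoded wrongly only if $|w_k|\ge\bar s/2$ in at least $L/8$ of its steps. Choose the constant $\bar s$ so that $\Pr(|w_k|\ge\bar s/2)\le(2e)^{-8}$. The error probability is then at most $2^L(2e)^{-L}\le M^{-6}$ for each agent.

One step with zero inputs ends Phase I, at time $k_1$. By (\ref{crude}), (\ref{block}) and Assumption \ref{as3}, $\E|x_k|^4\le C$ for $k\le k_1$ and $\xi_k\le C$ for $k<k_1$. So Phase I contributes at most $CL$, also when the horizon ends during it.

Phase II runs Algorithm \ref{alg2} from time $k_1$ with the decoded tubes. If ever $|x_k|>C_3(|x_{k_1}|+M)$, the agents switch to Algorithm \ref{alg1} for good. Let $\Omega$ be the event that all tubes are decoded correctly and all $|w_k|\le M$. Its complement has probability at most $CM^{-6}$. By (\ref{contr}), the constant $C_3$ can be chosen so that no switch occurs on $\Omega$.

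The decoded tubes are independent of $w_{k_1-1}$, and the integrands in (\ref{excess}) are nonnegative. Applying Lemma \ref{lem2} conditionally on $x_0,\ldots,x_{k_1-1}$ therefore bounds the contribution of $\Omega$ by $C(\varepsilon^2+H(\varepsilon)+1)$.

On every outcome, the gains before the switch are bounded and Theorem \ref{thm1} applies after it. So the sum of the integrands over Phase II is at most
\begin{align*}
CM\big(|x_{k_1}|+M+\max_k|w_k|\big)^2 .
\end{align*}
This variable has root mean square at most $CM^3$. By the Cauchy--Schwarz inequality, the complement of $\Omega$ contributes at most $C$. Adding the three contributions proves (\ref{up2}).

\section{Proof of Theorem \ref{thm3}}\label{appC}
The main step shows that a strategy with small excess cost cannot make much information public. Fix an agent $j$ and the data of all other agents. Let $\Theta$ be a finite set of at least two choices for the data of agent $j$. Differences between two choices are denoted by $\Delta$.

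\begin{lemma}\label{lem3}
Let Assumptions \ref{as1} and \ref{as2} hold. For every $\kappa_1$, there are $\mu_2,c,C$, depending only on $n,\kappa,\kappa_1$, with the following property. Suppose that, for some numbers $\varepsilon>0$ and $\delta_k$, any two distinct elements of $\Theta$ satisfy $\|\Delta S\|_\infty\le\mu_2$, $\|\Delta G\|_2\ge\varepsilon$ and
\begin{align}\label{local}
\|\Delta F_k\|^2\le\kappa_1\Big(\sum_l\gamma^{|l-k|}\|\Delta G_l\|^2+\delta_k^2\Big)
\end{align}
for all $k$. Let $\bar\cR$ be the excess cost of a $b$-bit strategy, averaged over $\Theta$. Then
\begin{align*}
\bar\cR\ge c\varepsilon^2\quad\text{or}\quad\log|\Theta|\le C\Big(\bar\cR+b+\sum_k\delta_k^2\Big).
\end{align*}
\end{lemma}

\begin{IEEEproof}
Assume that $\bar\cR<\infty$. Draw $\theta$ uniformly from $\Theta$ and include it in all expectations, so that $\bar\cR=\sum_k\xi_k$. Let $m_k$ be the string of all bits sent at step $k$. Put $\cH_k=(x_0,m_0,\ldots,x_k,m_k)$, with $\cH_{-1}$ empty, and
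\begin{align*}
\iota_k=\MI(\theta;x_k,m_k\mid\cH_{k-1}),\quad\iota=\sum_{k=0}^{M-1}\iota_k\le\log|\Theta| .
\end{align*}
Set $\iota_{-1}=\xi_{-1}=0$. Write
\begin{align*}
x_{k+1}&=F_kx_k+e_k+w_k,\\
y_k&:=-\sum_{i\ne j}B_{k,i}u_{k,i}=G_kx_k+e'_k .
\end{align*}
By (\ref{excess}), $\E|e_k|^2$ and $\E|e'_k|^2$ are at most $\kappa\xi_k$. The vector $e_k$ is a function of $(\theta,\cH_k)$. The vector $y_k$ is a function of $\cH_k$ alone, because the data of the other agents are fixed.

\textbf{1) Recovering the gain:} Given $(\theta,\cH_{k-1})$, draw $p=n+4$ further copies of $(x_k,m_k)$, independently of each other and of everything else. Call them $Z_k$. Conditional independence gives $\MI(\theta;Z_k\mid\cH_{k-1})\le p\iota_k$.

Together with $\cH_{k-1}$, copy $s$ determines a pair $(x^s,y^s)$. Let $\hat G_k$ be the least-squares fit of $y^s$ on $x^s$, and let $\Sigma=\sum_sx^s(x^s)^T$. Then
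\begin{align*}
\|\hat G_k-G_k\|_F^2\le\|\Sigma^{-1}\|\sum_{s=1}^p|y^s-G_kx^s|^2 .
\end{align*}
For each $s$, $\Sigma$ dominates the centered scatter matrix $\Sigma_s$ of the other $n+3$ states. Given $(\theta,\cH_{k-1})$, the matrix $\Sigma_s$ is independent of copy $s$ and is standard Wishart with $n+2$ degrees of freedom. Hence its inverse has mean $I$ \cite{muirhead}. Using $\|\Sigma^{-1}\|\le\operatorname{tr}\Sigma_s^{-1}$ in term $s$ gives
\begin{align}\label{ghost}
\E\|\hat G_k-G_k\|_F^2\le pn\kappa\,\xi_k .
\end{align}

\textbf{2) Posterior variances:} By (\ref{pert}), the possible values of $G_l$ have diameter at most $C\mu_2$. By Pinsker's inequality, an observation carrying conditional information $\iota'$ about $\theta$ moves the posterior mean of $G_l$ by at most $C\mu_2^2\iota'$ in mean square. For $t<l$, apply this to the passage from $\cH_t$ to $(\cH_{l-1},Z_l)$. The variance that remains is bounded by (\ref{ghost}), so
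\begin{align}\label{varG}
\E\|G_l-\E[G_l|\cH_t]\|_F^2\le C\xi_l+C\mu_2^2\sum_{s=\min\{t,l\}}^{l}\iota_s .
\end{align}
For $t=l-1$, only $\iota_l$ is needed in the sum. Since conditioning reduces the mean variance, (\ref{varG}) also holds for $t\ge l$.

Let $V_{k,t}=\E[\,\|F_k-\E[F_k|\cH_t]\|_F^2\mid\cH_t]$. A variance is half the mean squared distance between two independent copies. Thus (\ref{local}) and (\ref{varG}) give
\begin{align}\label{varF}
\E V_{k,t}\le C\delta_k^2+C\sum_l\gamma^{|l-k|}\Big(\xi_l+\mu_2^2\!\!\sum_{s=\min\{t,l\}}^{l}\!\!\iota_s\Big).
\end{align}

\textbf{3) Weighting by the state:} Use the norms $|\cdot|_t$ of one fixed element of $\Theta$. For small $\mu_2$, every element satisfies $|F_tx|_{t+1}\le\gamma_1|x|_t$. Therefore
\begin{align*}
\E[\,|x_{t+1}|_{t+1}^2\mid\theta,\cH_t]\le\gamma_1|x_t|_t^2+C|e_t|^2+C ,
\end{align*}
where the first two terms are absent for $t=-1$. Put $U_{k,t}=\E[|x_t|_t^2V_{k,t}]$ and $U_{k,-1}=0$. The state $x_{t+1}$ is part of $\cH_{t+1}$, and the conditional mean minimizes the squared error. Hence
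\begin{align*}
U_{k,t+1}&\le\E\big[|x_{t+1}|_{t+1}^2\,\|F_k-\E[F_k|\cH_t]\|_F^2\big]\\
&\le\gamma_1U_{k,t}+C\xi_t+C\,\E V_{k,t}.
\end{align*}
Iterate up to $U_{k,k}$, insert (\ref{varF}) and sum over $k$. For fixed $h=k-t$ and $h'=l-k$, each $\iota_s$ occurs at most $h+|h'|+1$ times, with weight $\gamma_1^{h-1}\gamma^{|h'|}$. The resulting series converges, so
\begin{align}\label{U}
\sum_kU_{k,k}\le C\Big(\bar\cR+\sum_k\delta_k^2+\mu_2^2\iota\Big).
\end{align}

\textbf{4) Total information:} Compare the conditional law of $x_{k+1}$ with the Gaussian law of mean $\E[F_k|\cH_k]x_k$ and covariance $I$. This gives
\begin{align*}
\MI(\theta;x_{k+1}\mid\cH_k)&\le\tfrac12\E\big|(F_k-\E[F_k|\cH_k])x_k+e_k\big|^2\\
&\le C(U_{k,k}+\xi_k).
\end{align*}
Given $(\cH_{k-1},x_k)$, the possible strings $m_k$ form a prefix-free set. Their entropy is thus at most their expected length \cite{cover}, and all messages together contribute at most $b$ to $\iota$. For small $\mu_2$, the last term of (\ref{U}) can be absorbed, which leaves
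\begin{align}\label{info}
\iota\le C\Big(\bar\cR+b+\sum_k\delta_k^2\Big).
\end{align}

\textbf{5) Decoding:} Given $(\theta,\cH_{k-1})$, the triple $(x_k,m_k,Z_k)$ is independent of $Z_0,\ldots,Z_{k-1}$. By the chain rule,
\begin{align*}
\MI(\theta;\cH_{M-1},Z_0,\ldots,Z_{M-1})\le(p+1)\iota .
\end{align*}
Estimate $\theta$ by the element whose sequence $G$ is nearest to $\hat G$ in $\|\cdot\|_2$. By (\ref{ghost}) and Markov's inequality, the error probability is at most $C\bar\cR/\varepsilon^2$. So either $\bar\cR\ge c\varepsilon^2$, or this probability is at most $1/20$. In the latter case, Fano's inequality \cite{cover} gives
\begin{align*}
(p+1)\iota\ge0.95\log|\Theta|-0.2\ge\tfrac12\log|\Theta| ,
\end{align*}
and (\ref{info}) completes the proof.
\end{IEEEproof}

Now let Assumption \ref{as4} hold. By (\ref{pert}),
\begin{align*}
\|\Delta F_k\|^2\le C\sum_{h\ge0}\gamma^{2h}\|\Delta S_{k+h}\|^2 .
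\end{align*}
Since $\gamma^{|l-k-h|}\le\gamma^{|l-k|-h}$, condition (\ref{local}) holds with $\delta_k=0$ and a constant $\kappa_1$. Summing Assumption \ref{as4} over $k$ also gives $\|\Delta G\|_2\ge c\|\Delta S\|_2$. With the corresponding $\mu_2$, fix $\mu=\min\{1,\mu_1/N,\mu_2\}$. Let $C_4$ be the constant in the second alternative of Lemma \ref{lem3}.

Take any $\varepsilon>0$ with $\varepsilon^2<\Phi(C_4b+H_\infty)$. Then $H(\varepsilon)>\varepsilon^2+C_4b+H_\infty$. So some tube of some $\cS_j$ needs more than $\exp(\varepsilon^2+C_4b)$ sets of diameter $\varepsilon$ to be covered. A maximal subset $\Theta$ of this tube with mutual distances above $\varepsilon/2$ therefore has $\log|\Theta|>\varepsilon^2+C_4b$. Both alternatives of Lemma \ref{lem3} now give $\bar\cR\ge c\varepsilon^2$. Letting $\varepsilon^2$ increase to $\Phi(C_4b+H_\infty)$ proves the theorem.

\section{Proof of Theorem \ref{thm4}}\label{appD}
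In this appendix, constants depend on $A$, $Q$ and the sets $\mathcal B_i$. A superscript $\circ$ marks the stationary solution of (\ref{ric}). It depends smoothly on the input matrices wherever the pair is stabilizable \cite{lancaster}, so it is bounded and Lipschitz on $\mathcal B_1\times\cdots\times\mathcal B_N$.

The gain $\Lambda^\circ(S_k)$ contracts the norm of $P^\circ(S_k)$ by a fixed factor, and this norm changes by a factor of at most $1+C\delta$ per step. For small $\delta$, these gains therefore have uniformly bounded cost. Hence Assumptions \ref{as1}--\ref{as3} hold with some $\kappa$ that also bounds $P^\circ$. Comparing $S$ with the constant sequence $S_k$ in (\ref{pert}) gives
\begin{align}\label{frozen}
\|\Lambda_k-\Lambda^\circ(S_k)\|\le C\delta_k,\quad\delta_k:=\delta+\gamma^{M-k}.
\end{align}

Fix $j$ and the other matrices as in Assumption \ref{as5}. Then $G^\circ$ has a nonzero derivative at some point of some segment in $\mathcal B_j$. So there is a segment $B_j(s)$, $0\le s\le s_0$, traversed at unit speed, on which $\|G^\circ(s)-G^\circ(s')\|\ge c|s-s'|$. For two admissible sequences $B_j(s_k)$ and $B_j(s'_k)$, (\ref{frozen}) gives
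\begin{align}\label{two}
\|\Delta G_k\|&\ge c|\Delta s_k|-C\delta_k,\\
\|\Delta F_k\|&\le C|\Delta s_k|+C\delta_k .\notag
\end{align}
Thus (\ref{local}) holds with a $\kappa_1$ that stays valid when $s_0$ is decreased. Decrease $s_0$ until $\|\Delta S\|_\infty\le\mu_2$.

\textbf{1) Constant matrices:} A grid in $\mathcal B_i$ gives $H_\infty\le C$ and $H(1)\le C\log M$. Hence $\Phi(0)\le C\log M$, and $\Phi(cb)\le1$ for $b\ge C\log M$. Theorem \ref{thm2} yields both upper bounds.

For the lower bound, let $\Theta$ consist of the constant sequences on a grid of spacing $M^{-1/4}$ in $[0,s_0]$. Then $\sum_k\delta_k^2\le C$, and (\ref{two}) gives $\|\Delta G\|_2\ge cM^{1/4}$ for large $M$. By Lemma \ref{lem3}, either $\cR(b)\ge c\sqrt M$ or
\begin{align*}
\log(s_0M^{1/4})\le C(\cR(b)+b+1).
\end{align*}
Both imply $\cR(b)+b\ge c\log M$ for large $M$.

\textbf{2) Drifting matrices:} Put $\varphi=r+\delta^{2/3}$. For $\delta\le\zeta\le1$, sample a sequence every $\lfloor\zeta/\delta\rfloor$ steps and round the samples to a grid of mesh $\zeta$. The first sample has at most $(C/\zeta)^C$ values, and each later one has at most $C$ values given its predecessor. Sequences with equal rounded samples are within $C\zeta$ at every step. Since $M\delta\ge1$, it follows that
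\begin{align*}
H(C_5\zeta\sqrt M)\le CM\delta/\zeta,\quad H_\infty\le CM\delta ,
\end{align*}
for a constant $C_5\ge1$.

Take $\zeta=K_1\delta/\varphi$ and $\varepsilon=C_5\zeta\sqrt M$, so that $H(\varepsilon)\le CM\varphi/K_1$. If $r\ge\delta^{2/3}$, then $\varphi\le2r$. Otherwise $\varphi^3\le8\delta^2$, and $\varepsilon^2\ge K_1^2M\varphi/8$. A large constant $K_1$ thus ensures $H(\varepsilon)\le\varepsilon^2+crM$ in both cases, and $\delta\le\zeta\le1$ holds for small $\delta_0$ and $r_0$. Hence $\Phi(crM)\le CM\delta^2/\varphi^2$.

If $r\ge\delta^{2/3}$, then $rM\ge6N^2H_\infty$ for small $\delta_0$, and (\ref{up1}) gives the upper bound. Otherwise (\ref{up2}) gives it, because
\begin{align*}
H_\infty+\log M\le CM\delta^{2/3}\le4CM\delta^2/\varphi^2 .
\end{align*}

For the lower bound, let $\tau=\lfloor1/(K_2\varphi)\rfloor$, where $K_2\ge1$ is a constant chosen below. Once $K_2$ is fixed, small $\delta_0$ and $r_0$ make $\tau$ as large as needed, with $\delta\tau\le\delta^{1/3}\le s_0$ and $4\tau\le M$. The horizon contains $L=\lfloor M/(2\tau)\rfloor\ge K_2\varphi M/4$ disjoint intervals of length $2\tau$. On each, let $s_k$ either vanish, or rise from $0$ to $\delta\tau$ and return with slopes $\pm\delta$. Set $s_k=0$ elsewhere.

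Choose $e^{L/8}$ or more such patterns that differ pairwise on at least $L/4$ intervals, as in Appendix \ref{appB}. Then $\|\Delta s\|_2^2\ge cM\delta^2\tau^2$. Also $\sum_k\delta_k^2\le CM\delta^2$, since $M\ge\delta^{-2}$. For large $\tau$, (\ref{two}) therefore gives $\|\Delta G\|_2^2\ge cM\delta^2\tau^2$. By Lemma \ref{lem3}, either $\cR(rM)\ge cM\delta^2\tau^2$ or
\begin{align*}
K_2\varphi M/32\le C\big(\cR(rM)+rM+M\delta^2\big),
\end{align*}
where $C$ does not depend on $K_2$. The first alternative is the claimed bound. In the second, $r+\delta^2\le\varphi$, so $K_2=64C$ gives $\cR(rM)\ge\varphi M\ge M\delta^2/\varphi^2$. This proves Theorem \ref{thm4}.

\end{document}
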